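# A Short Proof of the Polynomial Convergence Rate for Strongly Monotone Three-Stage Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Jiang and Sun on the sample average approximation, with conditional sampling, of three-stage stochastic variational inequalities. The hypotheses are theirs: strong monotonicity, Lipschitz continuity, solutions in compact sets, finite moments of order $p\ge2$, and a second stage tail bound that is uniform over the nodes. First, we bound the error along each sample by one elementary monotonicity inequality. Then we derive the required uniform law of large numbers from the inequalities of Morrey and Khintchine. Finally, we average over the scenario tree instead of taking a union bound. This also sharpens the theorem: with sample sizes $N_1,N_2$, an error of at least $\epsilon$ has probability $O(\epsilon^{-p}(N_1^{-p/2}+N_2^{-p/2}))$.

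**Keywords:** Stochastic variational inequality; Strong monotonicity; Sample average approximation; Heavy tails
**MSC 2020:** 90C33; 90C15

## 1 Introduction

Variational inequalities (VIs) are a common language for optimality conditions, games and equilibria [1]. When the data are random, one obtains a stochastic VI (SVI). Its expectations are usually replaced by sample means, which gives the sample average approximation (SAA); see [2] for the single-stage case. Rockafellar and Wets [3] introduced two-stage and multistage SVIs. The SAA of two-stage problems was analysed in [4], and its convergence for multistage complementarity problems in [5].

Jiang and Sun [6] made this quantitative. Their main result [6, Theorem 4.1] is a polynomial rate of convergence for strongly monotone three-stage SVIs under moment conditions. To our knowledge, theirs is the only proof so far. It first establishes monotonicity by a backward recursion on stacked mappings. It then obtains Lipschitz continuity of the solution mappings from [5], and stability from an error bound for the projection residual [7]. Lastly, it quotes a uniform deviation estimate from [8] and applies a union bound over the nodes of the scenario tree.

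We observe that much of this can be dispensed with, and we make the following contributions.

- The deterministic part is reduced to the inequality obtained by adding two VIs. Neither the projection error bound nor a regularity theory for solution mappings is needed.

- The uniform deviation estimate is proved in a few lines, without nets or chaining. Its constant is independent of the accuracy and of the sample size.

- The union bound is replaced by Jensen's inequality. Under the hypotheses of [6], recalled as Assumptions 1–4 and in Theorem 4.1 below, this improves the term $N_1N_2^{-p/2}$ of [6] to $N_2^{-p/2}$ and removes another term. The original statement is recovered in Corollary 4.1.

The ingredients have precedents. From [6] we keep the splitting of the error into two stages, and the observation that a solved stage contributes a term of known sign. The perturbation inequality (5) is standard; see [9] for a use in SAA. Estimates like Lemma 4.1 are known through chaining [10, Section 2.14], [11, Lemma 3.11]. A Sobolev embedding is used for a uniform law of large numbers in [12, Appendix A.2], and our combination of it with random signs is an instance of the type 2 approach of Zinn [13]. Inner sampling errors are averaged in the analysis of nested expectations [14, 15]. What we add is the resulting short proof and the sharper bound for SVIs.

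Section 2 gives the model and the classical inequalities we use. Section 3 contains the deterministic argument, and Section 4 the probabilistic one. Section 5 concludes.

## 2 Model and Preliminaries

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathcal N_{\mathcal C}$ is the normal cone of a closed convex set $\mathcal C$, and $t_+:=\max\{t,0\}$. We say that $u$ solves $\mathrm{VI}(A,\mathcal C)$ if $0\in A(u)+\mathcal N_{\mathcal C}(u)$, that is, $u\in\mathcal C$ and $\langle A(u),w-u\rangle\ge0$ for all $w\in\mathcal C$. As in [6], all mappings are measurable and the expectations defining the model are finite. Statements about samples hold almost surely.

### 2.1 The Model and Its Approximation

Let $\xi=(\xi_2,\xi_3)$ be the random data; the first stage data are deterministic. Let $\mathcal C_1$, $\mathcal C_2(\xi_2)$, $\mathcal C_3(\xi)$ be closed convex sets. The three-stage SVI asks for $x_1$, $x_2=x_2(\xi_2)$ and $x_3=x_3(\xi)$ such that, almost surely,

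$$
\begin{cases}
0\in\mathbb E[\Phi_1(x_1,x_2,\xi_2)]+\mathcal N_{\mathcal C_1}(x_1),\\
0\in\mathbb E[\Phi_2(x_1,x_2,x_3,\xi_3)\mid\xi_2]+\mathcal N_{\mathcal C_2(\xi_2)}(x_2),\\
0\in\Phi_3(x_2,x_3,\xi_3)+\mathcal N_{\mathcal C_3(\xi)}(x_3).
\end{cases}\tag{1}
$$

We solve it backwards. Let $\hat x_3(x_2,\xi)$ solve $\mathrm{VI}(\Phi_3(x_2,\cdot,\xi_3),\mathcal C_3(\xi))$, and put

$$
\begin{aligned}
g(x_1,x_2,\xi)&:=\Phi_2(x_1,x_2,\hat x_3(x_2,\xi),\xi_3), & G(x_1,x_2,\xi_2)&:=\mathbb E[g(x_1,x_2,\xi)\mid\xi_2],\\
f(x_1,\xi_2)&:=\Phi_1(x_1,\hat x_2(x_1,\xi_2),\xi_2), & F(x_1)&:=\mathbb E[f(x_1,\xi_2)],
\end{aligned}\tag{2}
$$

where $\hat x_2(x_1,\xi_2)$ solves $\mathrm{VI}(G(x_1,\cdot,\xi_2),\mathcal C_2(\xi_2))$. The first stage solution $x_1^*$ solves $\mathrm{VI}(F,\mathcal C_1)$.

For the SAA, draw i.i.d. samples $\xi_2^1,\dots,\xi_2^{N_1}$ of $\xi_2$. For each $i$, draw $\xi_3^{i1},\dots,\xi_3^{iN_2}$ independently from the conditional law of $\xi_3$ given $\xi_2=\xi_2^i$. Put

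$$
\tilde G_i(x_1,x_2):=\frac1{N_2}\sum_{k=1}^{N_2}g(x_1,x_2,\xi_2^i,\xi_3^{ik}),\qquad
\tilde F(x_1):=\frac1{N_1}\sum_{i=1}^{N_1}\Phi_1(x_1,\tilde x_2^i(x_1),\xi_2^i),\tag{3}
$$

where $\tilde x_2^i(x_1)$ solves $\mathrm{VI}(\tilde G_i(x_1,\cdot),\mathcal C_2(\xi_2^i))$. The SAA solution $\tilde x_1$ solves $\mathrm{VI}(\tilde F,\mathcal C_1)$. The existence of all these solutions is presupposed, as it is in [6, Section 3 and Assumption 5].

### 2.2 Three Classical Inequalities

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of all samples. The following are the only external results in the proof.

**(a) Symmetrization** [10, Lemma 2.3.1]. Let $\omega^1,\dots,\omega^N$ be i.i.d. copies of $\omega$, and let $p\ge1$. If the real function $h(x,\omega)$ is integrable in $\omega$ and continuous in $x\in X\subseteq\mathbb R^d$, then

$$
\mathbb E\sup_{x\in X}\Big|\sum_i\big(h(x,\omega^i)-\mathbb Eh(x,\omega)\big)\Big|^p\le2^p\,\mathbb E\sup_{x\in X}\Big|\sum_i\sigma_ih(x,\omega^i)\Big|^p.
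$$

**(b) Khintchine's inequality** [16, Lemma 4.1]. For $q\ge2$ there is a constant $K_q$ such that $\mathbb E|\sum_i\sigma_ia_i|^q\le K_q(\sum_ia_i^2)^{q/2}$ for all $N$ and all real $a_1,\dots,a_N$.

**(c) Morrey's inequality** [17, Sections 5.6 and 5.8]. Let $B\subset\mathbb R^d$ be an open ball and $q>d$. Every Lipschitz function $S:B\to\mathbb R$ is differentiable almost everywhere (a.e.), and

$$
\sup_B|S|^q\le K_{B,q}\int_B\Big(|S|^q+\sum_{j=1}^d|\partial_jS|^q\Big)dx,
$$

where $K_{B,q}$ does not depend on $S$.

## 3 Monotonicity

Let $u$ solve $\mathrm{VI}(A,\mathcal C)$ and let $v$ solve $\mathrm{VI}(\tilde A,\mathcal C)$. Testing each VI at the other solution and adding gives

$$
\langle A(u)-\tilde A(v),u-v\rangle\le0.\tag{4}
$$

If $A$ is strongly monotone with modulus $\gamma$, it follows that

$$
\gamma\|u-v\|^2\le\langle A(u)-A(v),u-v\rangle\le\langle\tilde A(v)-A(v),u-v\rangle,
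$$

and hence

$$
\gamma\|u-v\|\le\|\tilde A(v)-A(v)\|.\tag{5}
$$

The next two assumptions are [6, Assumptions 4 and 5].

**Assumption 1.** *There is $\eta(\xi)>0$ such that, for a.e. $\xi$ and all $u=(u_1,u_2,u_3)$ and $z=(z_1,z_2,z_3)$,*

$$
\begin{aligned}
&\langle\Phi_1(u_1,u_2,\xi_2)-\Phi_1(z_1,z_2,\xi_2),u_1-z_1\rangle+\langle\Phi_2(u,\xi_3)-\Phi_2(z,\xi_3),u_2-z_2\rangle\\
&\quad+\langle\Phi_3(u_2,u_3,\xi_3)-\Phi_3(z_2,z_3,\xi_3),u_3-z_3\rangle\ \ge\ \eta(\xi)\|u-z\|^2.
\end{aligned}\tag{6}
$$

**Assumption 2.** *(i) There are convex compact sets $\mathcal X_1,\mathcal X_2$ such that, for all sample sizes, $x_1^*,\tilde x_1\in\mathcal X_1$, and $\hat x_2(x_1,\xi_2),\tilde x_2^i(x_1)\in\mathcal X_2$ whenever $x_1\in\mathcal X_1$.*

*(ii) The mappings $\Phi_1,\Phi_2,\Phi_3$ are Lipschitz continuous in the decision variables. The modulus of $\Phi_1(\cdot,\cdot,\xi_2)$ is denoted by $L_1(\xi_2)>0$.*

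By continuity, it does not matter whether the null set in Assumption 1 may depend on $u$ and $z$. Set $\mu(\xi_2):=\mathbb E[\eta(\xi)\mid\xi_2]$ and $\bar\mu:=\mathbb E[\eta(\xi)]$. The following lemma is the part of [6, Theorem 3.1] that we need.

**Lemma 3.1.** *Under Assumption 1, $G(x_1,\cdot,\xi_2)$ is strongly monotone with modulus $\mu(\xi_2)$ for a.e. $\xi_2$ and all $x_1$, and $F$ is strongly monotone with modulus $\bar\mu$.*

*Proof.* In (6), take $u_3=\hat x_3(u_2,\xi)$ and $z_3=\hat x_3(z_2,\xi)$. The third inner product is nonpositive by (4). Discard it and take the expectation given $\xi_2$:

$$
\begin{aligned}
&\langle\Phi_1(u_1,u_2,\xi_2)-\Phi_1(z_1,z_2,\xi_2),u_1-z_1\rangle+\langle G(u_1,u_2,\xi_2)-G(z_1,z_2,\xi_2),u_2-z_2\rangle\\
&\quad\ge\mu(\xi_2)\big(\|u_1-z_1\|^2+\|u_2-z_2\|^2\big).
\end{aligned}
$$

The choice $u_1=z_1$ gives the first claim. For the second, take $u_2=\hat x_2(u_1,\xi_2)$ and $z_2=\hat x_2(z_1,\xi_2)$. Now the second inner product is nonpositive by (4). Discard it and take the expectation. ■

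Define the total error of the first stage mapping, and the two plain sampling errors, by

$$
\begin{gathered}
D:=\sup_{x_1\in\mathcal X_1}\|\tilde F(x_1)-F(x_1)\|,\qquad
\Delta:=\sup_{x_1\in\mathcal X_1}\Big\|\frac1{N_1}\sum_{i=1}^{N_1}f(x_1,\xi_2^i)-F(x_1)\Big\|,\\
\Psi_i:=\sup_{(x_1,x_2)\in\mathcal X_1\times\mathcal X_2}\|\tilde G_i(x_1,x_2)-G(x_1,x_2,\xi_2^i)\|.
\end{gathered}
$$

**Proposition 3.1.** *Let Assumptions 1 and 2 hold, and let $\kappa(\xi_2)\ge L_1(\xi_2)/\mu(\xi_2)$. Then*

$$
\bar\mu\,\|\tilde x_1-x_1^*\|\le D\le\Delta+\frac1{N_1}\sum_{i=1}^{N_1}\kappa(\xi_2^i)\Psi_i.\tag{7}
$$

*Proof.* By Lemma 3.1, we may apply (5) at both stages. At the first stage it gives the left inequality. At the second it gives $\|\tilde x_2^i(x_1)-\hat x_2(x_1,\xi_2^i)\|\le\Psi_i/\mu(\xi_2^i)$ for $x_1\in\mathcal X_1$. Hence

$$
\|\Phi_1(x_1,\tilde x_2^i(x_1),\xi_2^i)-f(x_1,\xi_2^i)\|\le\kappa(\xi_2^i)\Psi_i.
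$$

Averaging over $i$ and using the triangle inequality gives the right inequality. ■

## 4 Complexity Analysis

We begin with the uniform law of large numbers. Morrey's inequality needs an exponent larger than the dimension, whereas the data may have only two moments. Symmetrization removes this obstacle, because the signs have moments of every order.

**Lemma 4.1.** *Let $p\ge2$ and let $X\subset\mathbb R^d$ be nonempty, convex and compact. Suppose that $h(\cdot,\omega):X\to\mathbb R^m$ is bounded in norm by $M(\omega)$ and is Lipschitz with modulus $M(\omega)$, where $\mathbb E[M^p]<\infty$. Then, for all $N$ and i.i.d. copies $\omega^1,\dots,\omega^N$ of $\omega$,*

$$
\mathbb E\sup_{x\in X}\Big\|\frac1N\sum_{i=1}^Nh(x,\omega^i)-\mathbb Eh(x,\omega)\Big\|^p\le\frac{c\,\mathbb E[M^p]}{N^{p/2}},
$$

*where $c$ depends only on $p$, $m$ and $X$.*

*Proof.* Treating the coordinates separately, we may take $m=1$. Composing with the projection onto $X$ extends $h(\cdot,\omega)$ to an open ball $B\supset X$ and preserves both bounds. Put $q:=p+d$,

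$$
S(x):=\sum_i\sigma_ih(x,\omega^i),\qquad V:=\Big(\sum_iM(\omega^i)^2\Big)^{1/2}.
$$

Hold the sample fixed, and let $\mathbb E_\sigma$ denote the expectation over the signs. For a.e. $x\in B$, each of $S(x),\partial_1S(x),\dots,\partial_dS(x)$ is a signed sum whose $i$-th coefficient is at most $M(\omega^i)$ in absolute value. So (c) and (b) give

$$
\mathbb E_\sigma\sup_B|S|^q\le K_{B,q}\int_B\mathbb E_\sigma\Big[|S|^q+\sum_j|\partial_jS|^q\Big]dx\le c_0V^q,
$$

with $c_0:=(d+1)K_{B,q}K_q\operatorname{vol}(B)$. Since $2\le p\le q$, Jensen's inequality yields

$$
\mathbb E_\sigma\sup_B|S|^p\le c_0^{p/q}V^p\le c_0^{p/q}N^{p/2-1}\sum_iM(\omega^i)^p.
$$

Take the expectation over the sample, apply (a), and divide by $N^p$. ■

Fix $p\ge2$. The next assumption is [6, Assumption 6(i)–(ii)].

**Assumption 3.** *For each $x_1\in\mathcal X_1$, $\mathbb E\|f(x_1,\xi_2)\|^p<\infty$. Moreover, $f(\cdot,\xi_2)$ has a Lipschitz modulus $\kappa_1(\xi_2)$ on $\mathcal X_1$ with $\mathbb E[\kappa_1^p]<\infty$.*

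Apply Lemma 4.1 to $f$ with $M=\|f(x_1^*,\xi_2)\|+(1+\operatorname{diam}\mathcal X_1)\kappa_1(\xi_2)$. By Markov's inequality, there is a constant $\theta_1$ such that

$$
\mathrm{Prob}\{\Delta\ge\epsilon/2\}\le\frac{\theta_1}{N_1^{p/2}\epsilon^p}\qquad\text{for all }N_1\text{ and }\epsilon>0.\tag{8}
$$

If $g$ satisfies the analogous conditions on $\mathcal X_1\times\mathcal X_2$ given $\xi_2$ (cf. [6, Assumption 6(iii)–(iv)]), the same lemma gives a conditional bound of this form for $\Psi_i$, with a finite constant $\theta_2(\xi_2^i)$. Assumption 7 of [6] requires these constants to be bounded. That is all we use about $g$.

**Assumption 4.** *There is a constant $\theta_2$ such that*

$$
\mathrm{Prob}\{\Psi_i\ge\epsilon/2\mid\xi_2^i\}\le\frac{\theta_2}{N_2^{p/2}\epsilon^p}\qquad\text{for all }N_2\text{ and }\epsilon>0.\tag{9}
$$

We can now prove the main result.

**Theorem 4.1.** *Let $p\ge2$ and let Assumptions 1–4 hold. Suppose that $\kappa(\xi_2)\ge L_1(\xi_2)/\mu(\xi_2)$ and $\mathbb E[\kappa^p]<\infty$. Let $\theta_1$ be any constant satisfying (8), and put*

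$$
R(\epsilon):=\frac{\theta_1}{N_1^{p/2}\epsilon^p}+\frac{4\theta_2\,\mathbb E[\kappa^p]}{N_2^{p/2}\epsilon^p}.
$$

*Then, for all $N_1,N_2$ and $\epsilon>0$:*

*(i) $\mathrm{Prob}\{D\ge\epsilon\}\le R(\epsilon)$;*

*(ii) $\mathrm{Prob}\{\|\tilde x_1-x_1^*\|\ge\epsilon\}\le\bar\mu^{-p}R(\epsilon)$.*

*Proof.* Part (i): Let $Y_i:=2\kappa(\xi_2^i)\Psi_i$, and let $\bar Y$ be the average of $Y_1,\dots,Y_{N_1}$. Applying (9) at the level $t/\kappa(\xi_2^i)$ and taking the expectation gives

$$
\mathrm{Prob}\{Y_i\ge t\}\le at^{-p}\quad\text{for all }t>0,\qquad\text{where }a:=\theta_2\,\mathbb E[\kappa^p]\,N_2^{-p/2}.
$$

Averaging preserves such a bound up to a constant; this is the usual triangle inequality in weak $L^p$. Indeed, let $s:=(1-1/p)\epsilon$. By Markov's inequality and the convexity of $y\mapsto(y-s)_+$,

$$
\frac\epsilon p\,\mathrm{Prob}\{\bar Y\ge\epsilon\}\le\mathbb E(\bar Y-s)_+\le\frac1{N_1}\sum_i\mathbb E(Y_i-s)_+\le\int_s^\infty at^{-p}\,dt=\frac{as^{1-p}}{p-1}.
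$$

Thus $\mathrm{Prob}\{\bar Y\ge\epsilon\}\le(\frac p{p-1})^pa\epsilon^{-p}\le4a\epsilon^{-p}$. By (7), $D\ge\epsilon$ forces $\Delta\ge\epsilon/2$ or $\bar Y\ge\epsilon$. Together with (8), this proves (i).

Part (ii): By (7), the probability is at most $\mathrm{Prob}\{D\ge\bar\mu\epsilon\}\le R(\bar\mu\epsilon)=\bar\mu^{-p}R(\epsilon)$. ■

The theorem of Jiang and Sun follows with the same constants $\theta_1$ and $\theta_2$.

**Corollary 4.1** ([6, Theorem 4.1]). *Under the hypotheses of Theorem 4.1, let $\bar\kappa:=\mathbb E[\kappa]$. There are constants $\theta_\kappa,L>0$, independent of $N_1$, $N_2$ and $\epsilon$, such that*

$$
\mathrm{Prob}\{D\ge\epsilon\}\le R'(\epsilon):=\frac{\theta_1}{N_1^{p/2}\epsilon^p}+\frac{\theta_\kappa}{N_1^{p/2}}+\frac{\theta_2(\bar\kappa+1)^pN_1}{N_2^{p/2}\epsilon^p}
$$

*and $\mathrm{Prob}\{\|\tilde x_1-x_1^*\|\ge\epsilon\}\le L\,R'(\epsilon)$.*

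*Proof.* Put $b:=4\mathbb E[\kappa^p]/(\bar\kappa+1)^p$, $\theta_\kappa:=b^{p/2}$ and $L:=\max\{1,\bar\mu^{-p}\}$. If $N_1\ge b$, then $R\le R'$. If $N_1<b$, then $R'>1$ and both claims are trivial. ■

The next two remarks are not part of the proof. They confirm that the hypotheses of [6] have not been strengthened.

**Remark 4.1.** In [6], $\kappa=L_1L_{\Phi_2}$. Here $L_{\Phi_2}$ is a constant in the error bound

$$
\|x-x^*\|\le L_{\Phi_2}\|x-\mathrm{Proj}_{\mathcal C}(x-A(x))\|,\qquad x\in\mathcal C,
$$

for the solution $x^*$ of $\mathrm{VI}(A,\mathcal C)$. It depends only on the strong monotonicity modulus $\mu$ and the Lipschitz modulus of $A$. Testing the bound on $A(x)=\mu x$ over $\mathbb R$ gives $L_{\Phi_2}\ge1/\mu$, so this $\kappa$ is admissible in Theorem 4.1.

Testing it on $A(x)=\mu x-\mu-1$ over $[0,1]$, at $x=0$, gives $L_{\Phi_2}\ge1$. So $\mathbb E[L_1^p]<\infty$ in the setting of [6]. It is therefore immaterial whether $\kappa_1$ is written as $L_1\hat L_2$, as in [6], or as the chain rule bound $L_1(1+\hat L_2)$, where $\hat L_2$ is the Lipschitz modulus of $\hat x_2(\cdot,\xi_2)$.

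**Remark 4.2.** The proof in [6] uses the same $\theta_2$ at several accuracy levels, and Assumption 4 follows that usage. The wording of [6, Lemma 4.2] would also allow $\theta_2$ to depend on the level. The bound $R'$ holds under that reading too. Suppose (9) is known only for the given $N_2$ and at the level $\epsilon/(\bar\kappa+1)$, and finish as in [6]. By (7), $D\ge\epsilon$ forces one of the events

$$
\Delta\ge\frac\epsilon2,\qquad\frac1{N_1}\sum_i\kappa(\xi_2^i)\ge\bar\kappa+1,\qquad\max_i\Psi_i\ge\frac\epsilon{2(\bar\kappa+1)}.
$$

Their probabilities are bounded by the three terms of $R'(\epsilon)$. For the middle one, use Lemma 4.1 with $X$ a single point and take $\theta_\kappa=c\,\mathbb E[\kappa^p]$. The bound for $\tilde x_1$ follows from (7) by applying this with $\bar\mu\epsilon$ in place of $\epsilon$.

**Remark 4.3.** By Theorem 4.1, accuracy $\epsilon$ is reached with probability at least $1-\alpha$ once both $N_1$ and $N_2$ are of order $\epsilon^{-2}\alpha^{-2/p}$. The bound $R'$ requires $N_2$ to be larger by a factor $N_1^{2/p}$. For $p=2$ and $N_1=N_2\to\infty$, $R$ tends to zero while $R'$ does not.

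## 5 Conclusions

We have reproved the polynomial convergence rate of Jiang and Sun for strongly monotone three-stage SVIs under their hypotheses. The proof consists of the pathwise inequality (7), a uniform moment bound obtained from three classical inequalities, and one averaging step. It also shows that the second stage sample size can be chosen independently of the first.
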